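\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\begin{document}

\title{Exact Near-Optimal Equilibria in Polylogarithmic Time for Bounded-Density and Poisson Small Cell Networks in the Plane: A Logit Warm-Up Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the load-aware spectrum access game, in which each of $N$ small cells in the plane selects a prescribed number of channels and pays for its overlaps with nearby cells. We analyze a constant number of rounds of logit learning at a small fixed noise level, followed by autonomous best response. Fix the number of channels and $\varepsilon>0$. For every deployment of bounded density, with arbitrary loads and initial selections, and with the start of the warm-up delayed at random zone by zone, this procedure reaches an exact pure Nash equilibrium in $O(\log N)$ rounds with high probability. Its interference is within $\varepsilon N$ of the global optimum. The order $\log N$ is tight for the procedure, and best response alone can need $\Omega(N)$ rounds. For Poisson deployments of any fixed intensity, no delays are needed: for all warm-up lengths outside a set of density zero, an exact equilibrium within a factor $1+\varepsilon$ of the optimum is reached in $O(\log^2N)$ rounds with high probability. No mixing assumption is used. The constants are independent of $N$, but very large.
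\end{abstract}

\begin{IEEEkeywords}
Small cell networks, graphical potential game, best response, logit learning, convergence time.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} self-organizing spectrum access rule should stop at an allocation that no cell wants to leave. That allocation should be nearly optimal, and the time to reach it should barely grow with the network. Xu \emph{et al.} \cite{Xu15} modeled cells with different loads as the players of a graphical potential game, and let non-neighboring cells play best response (BR) simultaneously. They proved that this autonomous BR reaches a Nash equilibrium (NE) in finitely many steps. Their simulations, on random planar networks of fixed density, suggested that it is also scalable and close to optimal. They set aside noisy rules of logit type \cite{Blume,Kauffmann,Xu12}, which find the optimum in the long run, as too slow.

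However, neither rule meets the three requirements alone: i) under BR, each move can trigger the next one along a cascade that crosses the network, and the final NE can miss the optimum by a constant factor; ii) logit learning never stops, and its mixing time at low noise can be superpolynomial. In this paper, we show that in the plane a constant number of logit rounds removes both defects of BR. For a fixed number of channels and sufficiently small fixed noise, the contributions are:
\begin{enumerate}
\item For every deployment of bounded density, a long enough constant warm-up with random zone delays, followed by autonomous BR, reaches an exact NE in $O(\log N)$ rounds with high probability. Its interference is within $\varepsilon N$ of the optimum. The settling time of each cell has an exponential tail, and so does the cascade caused by one later change of load (Theorem \ref{thm:worst}).
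\item For Poisson deployments of any fixed intensity, all cells may start together. For a set of warm-up lengths of density one, a $(1+\varepsilon)$-optimal exact NE is reached in $O(\log^2N)$ rounds with high probability (Theorem \ref{thm:random}).
\item Without the warm-up, BR can need $\Omega(N)$ rounds at bounded density, and can lose a constant factor on Poisson deployments. With any fixed warm-up, $\Omega(\log N)$ rounds can be necessary (Theorem \ref{thm:lower}).
\end{enumerate}

Three lines of earlier work are close to ours. i) For general potential games, the finite-time bounds for logit learning are exponential in $N$ \cite{Maddux}. Hutchcroft, Rospuskova and Tamuz \cite{HRT}, continuing work that began with Holley's free energy method \cite{Holley}, showed that a lazy logit rule achieves low \emph{average} inefficiency in constant time for coordination games on amenable graphs. Our near-optimality estimate is of the same kind. Such an estimate allows a small positive fraction of the players to deviate, and so allows cascades of linear length. ii) On graphs of slow growth, each player makes a bounded number of improving moves \cite{GH,BT}. This does not say when the moves occur. Lower bounds on BR time were derived from distributed computing in \cite{Hirvonen}. iii) Balliu \emph{et al.} \cite{Balliu} compute exact local optima on all bounded-degree graphs in $O(\log^6N)$ randomized rounds. Their algorithm gathers whole clusters of the graph and changes many nodes jointly, and its goal is local rather than global optimality. We treat only planar deployments, but each cell reacts only to the current interference on its channels. To our knowledge, no sublinear bound on the time to an exact NE was known for logit or BR updates on this class of networks.

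We borrow from \cite{Balliu} the idea that a cascade can only run where some set of nodes has a joint improvement proportional to its size. We also use the principle that small entropy dissipation forces local equilibrium \cite{Holley,HS77,Liu}. The new step is a two-dimensional count. An improvable set of length $T$ dissipates entropy of order $T$ per round, whereas a $T\times T$ region has only $o(T^2)$ left to dissipate after $T$ rounds. So at most times between $T$ and $2T$, the region is unlikely to contain even one such set.

Section II describes the model and the problem. Section III gives the algorithm and its analysis. Section IV contains the lower bounds and a discussion, and Section V concludes.

\section{System Model and Problem Formulation}
We use the game of \cite{Xu15}, with the interference distance as the unit of length. There are $N$ cells at points of the plane. Two cells are neighbors if their distance is less than $1$, and $\mathcal J_n$ is the set of neighbors of cell $n$. There are $M$ channels. Cell $n$ has a load $K_n\in\{1,\dots,M\}$, and its action $a_n$ is a set of $K_n$ channels. It wants to minimize its interference level $s_n$, where
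\begin{equation}
s_n(a)=\sum_{j\in\mathcal J_n}|a_n\cap a_j|,\qquad H(a)=\frac12\sum_n s_n(a),\qquad H^*=\min_aH(a).
\end{equation}
A change of $a_n$ changes $s_n$ and $H$ by the same integer, so the game is an exact potential game \cite{Xu15,MS}. A cell is \emph{dissatisfied} if it can strictly lower $s_n$. A pure NE is a profile with no dissatisfied cell.

A \emph{tile} is a square $z+[0,1)^2$, identified with $z\in\mathbb Z^2$. Distances between tiles are in the maximum norm, so neighbors lie in tiles at distance at most $1$. Let $\xi_z$ be the number of cells in $z$, and let $w_z$ be the number in the nine tiles within distance $1$ of $z$. A cell in $z$ has fewer than $w_z$ neighbors. Hence, for every profile and every finite set $B$ of tiles,
\begin{equation}\label{eq:energy}
0\le\big(\text{contribution to $H$ of the edges with an endpoint in $B$}\big)\le M\sum_{z\in B}w_z^2 .
\end{equation}
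The \emph{content} of a tile consists of the relative positions, loads and initial actions of its cells. Fix $\kappa\ge1$.

\textbf{Definition 1 (Deployments).} A deployment is \emph{$\kappa$-bounded} if its contents are deterministic and $\xi_z\le\kappa$ for all $z$. In this case $S$ denotes the number of nonempty tiles, so $N/\kappa\le S\le N$. A deployment is \emph{homogeneous} if all cells lie in $[0,L)^2$ and the contents of these $S=L^2$ tiles are independent, with a common law that does not depend on $L$ and satisfies $\E e^{\xi_z}\le e^\kappa$.

A \emph{Poisson deployment} has Poisson positions of intensity $\rho$ in $[0,L)^2$, i.i.d.\ loads and independent uniform initial actions. It is homogeneous with $\kappa=\max\{1,2\rho\}$. In both cases of Definition 1, the tiles are independent and $\E e^{\xi_z}\le e^\kappa$.

The problem is to reach, by myopic updates and in few parallel rounds, a profile that is an exact pure NE and has $H$ close to $H^*$.

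\section{Distributed Learning Algorithm and Convergence Analysis}

\subsection{Autonomous Best Response with a Logit Warm-Up}
The algorithm has an inverse noise level $\beta>0$. Given an integer $T$, we partition the plane into \emph{zones} of $T\times T$ tiles, indexed by $\mathbb Z^2$.

\medskip\noindent\rule{\linewidth}{1pt}\\
\emph{\textbf{Algorithm 1}: Best response with a logit warm-up}\\
\rule{\linewidth}{0.5pt}

\noindent\textbf{1) Start.} In the \emph{staggered} version, each zone draws an independent delay $\tau$, uniform on $\{0,\dots,T-1\}$, and its cells take part in the warm-up rounds $\tau+1,\dots,2T$. In the \emph{simultaneous} version of length $t$, all cells take part in the rounds $1,\dots,t$.

\noindent\textbf{2) Warm-up round.} Each participating cell draws an independent uniform backoff timer. It wins if its timer is smaller than those of all its participating neighbors. Each winner $n$ independently selects a $K_n$-set $b$ with probability proportional to $\exp(-\beta s_n(b,a_{-n}))$.

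\noindent\textbf{3) BR phase.} In each later round, a set of pairwise non-neighboring cells move, and each strictly lowers its own interference. Every cell that is dissatisfied at the start of the round is within two hops of a mover.\\
\rule{\linewidth}{1pt}\medskip

The contention protocol of \cite{Xu15} satisfies Step 3, since a contender withdraws only after a cell within two hops has won. Subject to Step 3, the movers and their actions may be chosen by an adversary. The simultaneous version does not use zones. To analyze it, we let $T$ be the power of two with $T<t\le2T$.

The \emph{data} of a tile are its content, the private random numbers of its cells and the delay of its zone. Induction on $r$ gives the following property.

\textbf{Locality.} The actions in a tile after $r$ warm-up rounds are determined by the data of the tiles within distance $r$. They are unchanged if all other cells are deleted.

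\subsection{Connected Sets of Tiles}
Call a finite subset of $\mathbb Z^2$ \emph{connected} if any two of its points are joined within the set by steps of length at most $2$. The next two lemmas are standard lattice animal estimates; compare \cite{CGGK}.

\begin{lemma}\label{lem:count}
Fix $x\in\mathbb Z^2$ and integers $1\le s\le k$. At most $576^k$ connected sets of size $k$ contain $x$. At most $(28k/s)^{2s}$ sets of size $s$ are subsets of a connected set of size at most $k$ that contains $x$.
\end{lemma}
\begin{IEEEproof}
A tour of a spanning tree covers the connected set by a walk from $x$ with at most $2k$ steps. Each step has $24$ choices, which gives the first bound. For the second, list the $s$ points in order of first visit and record the successive displacements, starting from $x$. They form a vector in $\mathbb Z^{2s}$ of $\ell^1$ norm at most $8k$. There are at most $2^{2s}\binom{8k+2s}{2s}\le(10ek/s)^{2s}$ such vectors.
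\end{IEEEproof}

\begin{lemma}\label{lem:occ}
There is an integer $D=D(\kappa)\ge729\kappa^3$ with the following property. For a deployment as in Definition 1 and any set $Y$ of $v$ tiles, with probability at least $1-1/v$, every connected set $B$ meeting $Y$ satisfies
\[
\sum_{z\in B}w_z^q\le D\,(|B|+\ln^qv),\qquad q=2,3 .
\]
\end{lemma}
\begin{IEEEproof}
Let $B^+$ be the set of tiles within distance $1$ of $B$. It is connected, $|B^+|\le9|B|$, and $\sum_Bw_z^q\le9^q\sum_{B^+}\xi_z^q$. So it suffices to prove the bound for $\xi$.

Put $u=8\ln v$. Choose $h_0=h_0(\kappa)$ so that $(28h^4)^2e^{\kappa-h}\le e^{-h/2}$ for $h\ge h_0$, and $\sum_{h\ge h_0}\sum_{s\ge1}e^{-hs/4}\le1$. We claim that, with probability at least $1-1/v$,
\begin{equation}\label{eq:levels}
|\{z\in B:\xi_z\ge h\}|\le\max\{|B|/h^4,\;u/h\}
\end{equation}
for all integers $h\ge h_0$ and all connected $B$ meeting $Y$. If this fails and the left side is $s$, then $|B|<sh^4$ and $hs>u$. Since $\Pr(\xi_z\ge h)\le e^{\kappa-h}$, Lemma \ref{lem:count} bounds the probability of failure by
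\[
v\sum_{h\ge h_0,\;hs>u}(28h^4)^{2s}e^{(\kappa-h)s}\le ve^{-u/4}=1/v .
\]
For $h>u$, the left side of (\ref{eq:levels}) is at most $|B|/h^4$, because it is an integer. Finally, $\xi^q\le h_0^q+\sum_{h_0\le h\le\xi}qh^{q-1}$. Summing over $B$ gives $\sum_B\xi_z^q\le(h_0^3+5)|B|+3u^q$.
\end{IEEEproof}

For integers $R\ge2$ and $0\le i<R$, let $U_{R,i}$ be the set of tiles $z$ with $w_z\le R$ and with neither coordinate congruent to $i$ modulo $R$. A tile fails the congruence condition for at most two values of $i$, and $w_z>R$ implies $w_z^2\le w_z^3/R$. So for every finite set $B$ there is an $i$ with
\begin{equation}\label{eq:cut}
\sum_{z\in B\setminus U_{R,i}}w_z^2\le\frac3R\sum_{z\in B}w_z^3 .
\end{equation}

\subsection{Entropy Dissipation in the Warm-Up}
In this subsection the positions and loads are fixed and arbitrary. A set of tiles also stands for the set of its cells. Let $W$ be the sum of $w_z^3$ over the nonempty tiles, and let $\pi(a)\propto e^{-\beta H(a)}$. Let $P$ be the transition matrix of a warm-up round in which all cells take part. For a set $V$ of cells, let $P_V$ resample $a_V$ from $\pi(\cdot\,|\,a_{V^c})$.

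For a law $\mu$ on profiles, with marginals $\mu_V$, put $F(\mu)=\KL(\mu\|\pi)$ and
\[
\cE_V(\mu)=\E_\mu\,\KL\big(\mu(\cdot\,|\,a_{V^c})\,\big\|\,\pi(\cdot\,|\,a_{V^c})\big).
\]
The chain rule for relative entropy gives
\begin{equation}\label{eq:chain}
\cE_V(\mu)=F(\mu)-\KL(\mu_{V^c}\|\pi_{V^c})=F(\mu)-F(\mu P_V)=\KL(\mu\|\mu P_V).
\end{equation}
In particular, $\cE_V(\mu)$ is nondecreasing in $V$. The next proof combines the perturbation argument of \cite{HS87} with a tensorization of the kind used in \cite{CP}.

\begin{lemma}\label{lem:diss}
Let $U=U_{R,i}$ and $c_R=R^{-4}e^{-\beta MR^4}$. Then $F(\mu)-F(\mu P)\ge c_R\,\cE_U(\mu)$ for every $\mu$.
\end{lemma}
\begin{IEEEproof}
The set $I$ of winners is independent of the profile and contains no two neighbors. Hence $P=\E P_I$. By convexity of $F$ and (\ref{eq:chain}),
\[
F(\mu)-F(\mu P)\ge\E\,\cE_I(\mu)\ge\E\,\cE_{I\cap U}(\mu).
\]
It remains to prove $\E\,\cE_{I\cap U}(\mu)\ge c_R\cE_U(\mu)$. Both sides are averages over $a_{U^c}$ of the same expressions for the conditional laws, so we fix $a_{U^c}$. The deleted rows and columns divide $U$ into blocks $Q_1,Q_2,\dots$ with no edges between them. Thus $\pi$ becomes a product $\bigotimes_l\pi_l$. Each block has at most $R^3$ cells, and each of them wins with probability at least $1/R$.

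\emph{One block.} Let $\nu$ be a law on the profiles of $Q=Q_l$, and define $\cE_V(\nu)$ relative to $\pi_l$. Put $f=\nu/\pi_l$ and $\phi(x,y)=x\ln(x/y)-x+y\ge0$. For a law $\lambda$ and $V\subseteq Q$, let
\[
\Phi_\lambda(V)=\inf_g\E_\lambda\,\phi(f,g),
\]
where $g$ ranges over the positive functions that do not depend on $a_V$. The infimum is given by $g=\E_\lambda[f\,|\,a_{Q\setminus V}]$, so $\Phi_{\pi_l}(V)=\cE_V(\nu)$. For uniform $\lambda$, subadditivity of entropy on product spaces \cite[Ch.~4]{BLM} states that $\Phi_\lambda(Q)\le\sum_{n\in Q}\Phi_\lambda(\{n\})$. By (\ref{eq:energy}), any two values of $\pi_l$ differ by a factor of at most $e^{\beta MR^4}$. Since $\phi\ge0$, it follows that
\[
\KL(\nu\|\pi_l)\le e^{\beta MR^4}\sum_{n\in Q}\cE_{\{n\}}(\nu).
\]
Also, $\E\,\cE_{I\cap Q}(\nu)\ge R^{-1}\max_n\cE_{\{n\}}(\nu)$. Therefore
\begin{equation}\label{eq:block}
\E\,\cE_{I\cap Q}(\nu)\ge c_R\,\KL(\nu\|\pi_l).
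\end{equation}

\emph{All blocks.} Let $(X_1,X_2,\dots)$ be the profiles of the blocks under $\mu$, and let $\nu_l$ be the conditional law of $X_l$ given $X_1,\dots,X_{l-1}$. Then $\cE_U(\mu)=\sum_l\E_\mu\KL(\nu_l\|\pi_l)$. Fix $I$, and let a prime denote restriction to the cells outside $I$. By the chain rule and convexity,
\[
\KL(\mu'\|\pi')=\sum_l\E_\mu\KL\big(\mathrm{Law}(X'_l\,|\,X'_1,\dots,X'_{l-1})\,\big\|\,\pi'_l\big)\le\sum_l\E_\mu\KL(\nu'_l\|\pi'_l).
\]
Subtracting gives $\cE_{I\cap U}(\mu)\ge\sum_l\E_\mu\cE_{I\cap Q_l}(\nu_l)$. The laws $\nu_l$ do not depend on $I$. Average over $I$ and apply (\ref{eq:block}).
\end{IEEEproof}

\begin{lemma}\label{lem:free}
There is a nonincreasing function $\eta(t)\to0$, depending only on $M$ and $\beta$, such that $F(\mu P^t)\le\eta(t)W$ for every network, every $\mu$ and every $t$.
\end{lemma}
\begin{IEEEproof}
Each cell has at most $2^M$ actions. Together with (\ref{eq:energy}), this gives, for any set $B$ of nonempty tiles and any law $\nu$,
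\[
\KL(\nu_B\|\pi_B)\le\max_{a_B}\ln\frac1{\pi_B(a_B)}\le(1+\beta)M\sum_{z\in B}w_z^2 .
\]
Write $F_t=F(\mu P^t)$. Then $F_0\le(1+\beta)MW$. Given $R$, choose $i$ by applying (\ref{eq:cut}) to the set of all nonempty tiles. By (\ref{eq:chain}), $\cE_{U_{R,i}}(\mu P^t)\ge F_t-\Gamma$, where $\Gamma=3(1+\beta)MW/R$. Lemma \ref{lem:diss} now gives $F_{t+1}-\Gamma\le(1-c_R)(F_t-\Gamma)$. So we can take
\[
\eta(t)=(1+\beta)M\inf_{R\ge2}\big(3/R+(1-c_R)^t\big),
\]
which tends to zero.
\end{IEEEproof}

\subsection{Elimination of Large Improvable Sets}
For a profile $a$ and a set $B$ of tiles, define the joint gain
\[
g_a(B)=H(a)-\min\{H(b):b_n=a_n\text{ for all cells $n$ outside }B\}.
\]

\textbf{Definition 2 (Patches).} A \emph{patch at $z$} is a connected set of at least $T/4$ tiles that contains $z$ and lies within distance $T$ of $z$. A patch $B$ is \emph{light} if $\sum_{y\in B}w_y^3\le2D|B|$. It is \emph{improvable} in $a$ if $g_a(B)\ge|B|/2$. A nonempty tile $z$ is \emph{fragile} in $a$ if some light patch at $z$ is improvable.

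The following lemma is the central estimate.

\begin{lemma}\label{lem:key}
Let $\beta\ge12MD$ and $R=24MD$. Fix a network and a set $Z$ of $T^2$ tiles, and let $A$ be the set of profiles in which $Z$ contains a fragile tile. For every law $\mu$,
\begin{equation}\label{eq:key}
\frac1T\sum_{t=T+1}^{2T}\mu P^t(A)\le\frac RT+\frac{R\,\eta(T)}{c_R}\cdot\frac W{T^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $U_i=U_{R,i}$. Let $B$ be a light improvable patch. By (\ref{eq:energy}) and (\ref{eq:cut}), some $i$ satisfies
\[
g_a(B\cap U_i)\ge g_a(B)-M\sum_{z\in B\setminus U_i}w_z^2\ge\frac{|B|}2-\frac{6MD|B|}R=\frac{|B|}4 .
\]
Hence $A\subseteq\bigcup_iA_i$, where $A_i$ is the event that $g_a(B\cap U_i)\ge|B|/4$ for some light patch $B$ at a tile of $Z$.

Let $\nu$ be any law, and fix a light patch $B$. Under $\nu P_{U_i}$, the conditional law of the actions in $B\cap U_i$, given all other actions, is the same as under $\pi$. The patch has at most $2D|B|$ cells, so there are at most $4^{MD|B|}$ choices for these actions. A choice that exceeds the conditional minimum of $H$ by $|B|/4$ or more has conditional probability at most $e^{-\beta|B|/4}$. By Lemma \ref{lem:count},
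\[
\nu P_{U_i}(A_i)\le T^2\sum_{k\ge T/4}\big(576\cdot4^{MD}e^{-\beta/4}\big)^k\le T^2\sum_{k\ge T/4}e^{-9k}\le e^{-T}.
\]

Data processing gives $\nu(E)\ln(1/\lambda(E))\le\KL(\nu\|\lambda)+\ln2$ for any law $\lambda$ and event $E$. Take $\lambda=\nu P_{U_i}$ and $E=A_i$. By (\ref{eq:chain}), $\nu(A_i)\le(1+\cE_{U_i}(\nu))/T$. Summing over $i$ and using Lemma \ref{lem:diss},
\[
\nu(A)\le\frac RT\Big(1+\frac{F(\nu)-F(\nu P)}{c_R}\Big).
\]
Apply this to $\nu=\mu P^t$ for $T<t\le2T$. The entropy differences telescope to at most $F(\mu P^{T+1})$, which is at most $\eta(T)W$ by Lemma \ref{lem:free}.
\end{IEEEproof}

We now return to the deployments of Definition 1. Let $Z$ be a square of $T\times T$ tiles. By locality, whether $Z$ contains a fragile tile after at most $2T$ rounds depends only on the data within distance $3T+1\le4T$ of $Z$. We may therefore delete all cells outside the concentric $9T\times9T$ square. The remaining network has $\E W\le81T^2\cdot9^3\cdot6e^\kappa$. So the expectation of the right side of (\ref{eq:key}) is at most a quantity $\delta(T)$ that depends only on $T,M,\kappa,\beta$, and
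\begin{equation}
\delta(T)\to0\quad\text{as }T\to\infty .
\end{equation}
This is the step that needs dimension two.

\textbf{Definition 3 (Bad zones).} A nonempty tile $z$ is \emph{crowded} if some patch at $z$ is not light, or if $w_y>\sqrt T$ for some $y$ within distance $T$ of $z$. A zone is \emph{bad} if it contains a crowded tile, or a tile that is fragile at the end of the warm-up. Otherwise it is \emph{good}. Let $G(Z,k)$ be the event that zone $Z$ belongs to a connected set of more than $k$ zones, at least half of which are bad.

\begin{lemma}\label{lem:bad}
Let $\beta\ge12MD$. In each of the following cases, $\Pr(G(Z,k))\le e^{-k}$ for every zone $Z$ and every integer $k\ge1$.
\begin{enumerate}
\item[(i)] The deployment is $\kappa$-bounded, the version is staggered, and $T\ge T_0(M,\kappa,\beta)$.
\item[(ii)] The deployment is homogeneous with $L\ge20T$, the version is simultaneous, and its length belongs to a set $\mathcal T\subseteq\mathbb N$ of natural density one that does not depend on $L$.
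\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We first show that each zone is bad with probability at most $p=(1152e)^{-162}$. Apply Lemma \ref{lem:occ} to the $9T^2$ tiles within distance $T$ of the zone, and use its conclusion for patches and for single tiles. For large $T$, the zone contains a crowded tile with probability at most $1/(9T^2)$. It remains to treat fragile tiles.

(i) Keep only the $81$ zones around the given one. Let $\tau^*$ be the largest of their delays, and let $\sigma$ be the vector of the $81$ differences $\tau^*-\tau$. The pair $(\sigma,\tau^*)$ determines the delays. Since $\sigma$ has a zero entry, it takes at most $81T^{80}$ values. The law $\mu^\sigma$ of the profile after round $\tau^*$ depends on the delays only through $\sigma$. The final law is $\mu^\sigma P^{2T-\tau^*}$, and $T<2T-\tau^*\le2T$. By Lemma \ref{lem:key}, the zone contains a fragile tile with probability at most
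\[
T^{-81}\sum_\sigma\sum_{t=T+1}^{2T}\mu^\sigma P^t(A)\le81\,\delta(T).
\]

(ii) Call a $T\times T$ square in $[0,L)^2$ \emph{aligned} if its distance to each side of the region is either a multiple of $T$ or at least $4T$. The part of any zone inside the region is covered by at most four aligned squares, taken from the grid anchored at a nearest corner. In each coordinate, an aligned square is at distance $0$, $T$, $2T$ or $3T$ from one side, or at least $4T$ from both. So its $4T$-neighborhood in the region is one of $81$ types, up to translation. These types do not depend on $L$.

For $T<t\le2T$, let $r(t)$ be the sum over the types of the probability that the square contains a fragile tile after $t$ rounds. Apply Lemma \ref{lem:key} conditionally on the contents and take expectations. The average of $r(t)$ over $(T,2T]$ is at most $81\delta(T)$. Let $\mathcal T$ consist of those $t\in(T,2T]$ with $r(t)\le\sqrt{\delta(T)}$, as $T$ runs over the sufficiently large powers of two. It omits at most a fraction $81\sqrt{\delta(T)}$ of each such interval, so it has density one. For $t\in\mathcal T$, a zone contains a fragile tile with probability at most $4\sqrt{\delta(T)}$.

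In both cases the bound $p$ follows for large $T$. The status of a zone depends only on the data of the $9\times9$ zones around it. So zones whose indices agree modulo $9$ in both coordinates are mutually independent, and any $s$ given zones are all bad with probability at most $p^{s/81}$. By Lemma \ref{lem:count},
\[
\Pr(G(Z,k))\le\sum_{j>k}576^j\,2^j\,p^{j/162}=\sum_{j>k}e^{-j}\le e^{-k},
\]
as claimed.
\end{IEEEproof}

\subsection{Cascades of Best Responses}
This subsection is deterministic. Let $a$ be the profile at the end of the warm-up. Simultaneous movers are not neighbors, so we can list the moves of the BR phase one at a time, each lowering $H$ by at least $1$. A tile is \emph{active} if one of its cells moves. A \emph{cluster} is a maximal connected set of active tiles. Let $m(B)$ be the number of moves made in $B$. The edges that touch a cluster $\cC$ are affected only by moves in $\cC$, so (\ref{eq:energy}) gives
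\begin{equation}\label{eq:moves}
m(\cC)\le M\sum_{z\in\cC}w_z^2 .
\end{equation}

\begin{lemma}\label{lem:cascade}
Let $T$ be sufficiently large in terms of $M$ and $\kappa$, and let $\cC$ be a cluster.
\begin{enumerate}
\item[(i)] No cell of $\cC$ moves after round $m(\cC)$ of the BR phase.
\item[(ii)] If $k\ge1$ and $72MDT^2k<m(\cC)\le2MD|\cC|$, then $G(Z,k)$ holds for every zone $Z$ that meets $\cC$.
\end{enumerate}
Part (ii) remains true if the list of moves contains one exceptional move, in which a cell changes its load and action arbitrarily.
\end{lemma}
\begin{IEEEproof}
(i) Suppose that cell $n$ moves in round $r\ge2$. If it was dissatisfied at the start of round $r-1$, a cell within two hops moved in that round. If it was not, one of its neighbors moved in that round. In both cases the earlier mover is in the same cluster. By induction, the cluster contains a move in each of the rounds $1,\dots,r$.

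(ii) The assumption gives $|\cC|>36T^2k$. So $\cC$ meets $j>36k$ zones, and these form a connected set. Consider a good one, and a tile $z\in\cC$ in it. Let $B_r$ be the set of tiles that can be reached from $z$ by at most $r$ steps within $\cC$, and put $m_r=m(B_r)$. For every integer $r\in[T/4,T/2]$, the set $B_r$ has more than $r$ tiles and lies within distance $T$ of $z$, so it is a patch at $z$. Since the zone is good, this patch is light and not improvable. Thus
\begin{equation}\label{eq:upper}
g_a(B_r)<|B_r|/2\le m_r/2 .
\end{equation}

Start from $a$ and replay only the moves made in $B_r$, in their original order. For a cell in $B_{r-1}$, every neighbor that ever moves lies in $B_r$. Such a cell sees the same neighboring actions as in the true run, so each of its moves still lowers $H$ by at least $1$. Any other replayed move raises $H$ by at most $M\sqrt T$, since $z$ is not crowded. Hence
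\begin{equation}\label{eq:lower}
g_a(B_r)\ge m_{r-1}-M\sqrt T\,(m_r-m_{r-1})=m_r-(1+M\sqrt T)(m_r-m_{r-1}).
\end{equation}
Combining (\ref{eq:upper}) and (\ref{eq:lower}) yields $m_{r-1}\le\big(1-\frac1{4M\sqrt T}\big)m_r$. This holds for at least $T/4-1$ consecutive values of $r$. So, for large $T$,
\[
m_{\lfloor T/2\rfloor}\ge\exp\Big(\frac{T/4-1}{4M\sqrt T}\Big)\ge T^3 .
\]

Each good zone that meets $\cC$ therefore has at least $T^3$ moves of $\cC$ in the $3\times3$ zones around it. Since $|\cC|\le T^2j$, the number of these good zones is at most
\[
9m(\cC)/T^3\le18MDj/T\le j/4
\]
when $T\ge72MD$. If there is an exceptional move, the replay argument still applies to every good zone outside the nine zones around that move. In either case, at most $j/4+9\le j/2$ of the $j$ zones are good.
\end{IEEEproof}

\subsection{Convergence Time and Achievable Performance}
Below, $D=D(\kappa)$ is the constant of Lemma \ref{lem:occ}. Constants in $O(\cdot)$ may depend on $M,\kappa,\varepsilon,\beta$, the warm-up length and the law of a tile, but not on the size of the network.

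\begin{theorem}\label{thm:worst}
Fix $M$, $\kappa$, $\varepsilon\in(0,1]$ and $\beta\ge12MD/\varepsilon$. There is $T_0=T_0(M,\kappa,\beta)$ such that, for every $T\ge T_0$, the staggered version of Algorithm 1 has the following properties on every $\kappa$-bounded deployment with $N\ge2$. Put $C=72MDT^2$.
\begin{enumerate}
\item[(a)] For every cell and integer $k\ge1$, the probability that the cell moves after round $2T+Ck$ is at most $e^{-k}$. In particular, with probability at least $1-1/N$, the network is at an exact pure NE after $2T+C\lceil2\ln N\rceil$ rounds.
\item[(b)] With probability $1-O(1/N)$, the final NE satisfies $H\le H^*+\varepsilon N$.
\item[(c)] Suppose that, after the NE is reached, one given cell changes its load and action arbitrarily, and the BR phase resumes. For every integer $k\ge1$, the probability that more than $Ck$ further moves occur is at most $e^{-k}$.
\end{enumerate}
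\end{theorem}
\begin{IEEEproof}
Choose $T_0$ so that Lemmas \ref{lem:bad}(i) and \ref{lem:cascade} apply and $\eta(T_0)\le M$.

(a) By (\ref{eq:moves}), every cluster satisfies $m(\cC)\le81M\kappa^2|\cC|\le2MD|\cC|$. If a cell in zone $Z$ moves after round $2T+Ck$, its cluster has $m(\cC)>Ck$ by Lemma \ref{lem:cascade}(i). Then $G(Z,k)$ holds by Lemma \ref{lem:cascade}(ii), and this has probability at most $e^{-k}$. Take $k=\lceil2\ln N\rceil$ and sum over the cells. A round of the BR phase has no move only if the profile is an NE.

(b) The BR phase does not increase $H$, so it suffices to bound the value $H_0$ at the end of the warm-up. The entropy of any law $\mu$ on profiles is at most $MN$, and the normalizing constant of $\pi$ is at least $e^{-\beta H^*}$. Hence
\[
F(\mu)\ge\beta(\E_\mu H-H^*)-MN .
\]
All cells take part in the last $T$ rounds, and $N\le W$. Writing $\omega$ for the contents of the tiles, Lemma \ref{lem:free} gives
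\begin{equation}\label{eq:mean}
\E[H_0\,|\,\omega]\le H^*+2MW/\beta\le H^*+\varepsilon S/2\qquad\text{whenever }W\le3DS .
\end{equation}
Next, $H_0$ is a sum over $S$ tiles of the terms $\frac12\sum_{n\in z}s_n\le Mw_z^2$. These have bounded second moments. By locality, the terms of tiles more than $10T$ apart are independent. So $\mathrm{Var}(H_0)=O(S)$, and Chebyshev's inequality gives
\begin{equation}\label{eq:conc}
\Pr\big(H_0>\E[H_0\,|\,\omega]+\varepsilon S/2\big)\le\frac{4\,\mathrm{Var}(H_0)}{\varepsilon^2S^2}=O(1/S).
\end{equation}
For a $\kappa$-bounded deployment, $W\le729\kappa^3S\le DS$ and $N/\kappa\le S\le N$. This proves (b).

(c) Append the load change, as the exceptional move, and all later moves to the list of moves. Any other cell can leave the NE only after one of its neighbors has changed. So all appended moves lie in the cluster $\cC$ of the given cell. Applying (\ref{eq:energy}) before and after the exceptional move gives $m(\cC)\le162M\kappa^2|\cC|+1\le2MD|\cC|$. If $m(\cC)>Ck$, then Lemma \ref{lem:cascade}(ii) yields $G(Z,k)$ for the zone $Z$ of that cell, and Lemma \ref{lem:bad} completes the proof.
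\end{IEEEproof}

For random deployments, the delays and the bound on local density can both be removed.

\begin{theorem}\label{thm:random}
Fix $M$, the law of a tile in a homogeneous deployment, $\varepsilon\in(0,1]$ and $\beta\ge12MD/\varepsilon$. There is a set $\mathcal T\subseteq\mathbb N$ of natural density one, independent of $L$, with the following property. For each $t\in\mathcal T$, with probability $1-O(1/S)$, the simultaneous version of length $t$ reaches an exact pure NE in $O(\log^2S)$ rounds, and this NE satisfies $H\le H^*+\varepsilon S$.

For a Poisson deployment, with probability $1-O(1/S)$ we also have $N=\Theta(S)$ and $H\le(1+C'\varepsilon)H^*$, where $C'$ depends only on $\rho$ and $M$.
\end{theorem}
\begin{IEEEproof}
Take $\mathcal T$ from Lemma \ref{lem:bad}(ii). Remove finitely many elements, so that Lemma \ref{lem:cascade} applies and $\eta(T)\le M$. We may assume $L\ge20T$. Put $k=\lceil2\ln S\rceil$. With probability at least $1-2/S$, the conclusion of Lemma \ref{lem:occ} holds with $Y$ equal to the whole region, and $G(Z,k)$ fails for every zone that meets the region. We work on this event.

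By (\ref{eq:moves}), every cluster satisfies $m(\cC)\le MD(|\cC|+\ln^2S)$. If $|\cC|<\ln^2S$, then $m(\cC)\le2MD\ln^2S$. Otherwise $m(\cC)\le2MD|\cC|$, and Lemma \ref{lem:cascade}(ii) forces $m(\cC)\le72MDT^2k$. By Lemma \ref{lem:cascade}(i), the total number of rounds is at most
\[
t+\max\{2MD\ln^2S,\;72MDT^2\lceil2\ln S\rceil\}.
\]

The region is itself connected, so $W\le D(S+\ln^3S)\le3DS$. The derivations of (\ref{eq:mean}) and (\ref{eq:conc}) apply without change. They give $H\le H^*+\varepsilon S$ with probability $1-O(1/S)$.

In the Poisson case, let $c>0$ be the probability that the lower left quarter of a tile contains at least $M+1$ cells. These cells are pairwise neighbors, and two of them must share a channel. By independence and Chebyshev's inequality, $H^*\ge cS/2$ and $\rho S/2\le N\le2\rho S$ with probability $1-O(1/S)$. So we can take $C'=2/c$.
\end{IEEEproof}

\textbf{Remark.} i) No cell needs to know $N$, the interference graph or the loads of other cells. Beyond local contention and a common round count, the staggered version needs one random number per zone, and the simultaneous version needs nothing. ii) Theorem \ref{thm:random} holds at every intensity, including those at which the interference graph has a giant component. iii) The proof of Theorem \ref{thm:worst}(a) and (b) uses only that each player has at most $2^M$ actions, and that the potential is a sum of integer edge terms in $[0,M]$. These parts therefore hold for every such exact potential game on a $\kappa$-bounded deployment. Examples are coordination games and $\pm1$ spin glasses on the square grid.

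\section{Lower Bounds and Discussion}
We now show that the warm-up improves both speed and performance, and that the order in Theorem \ref{thm:worst}(a) is exact. The chain in part (a) is a planar version of a familiar domino example; see \cite[Sec.~1.1]{Balliu}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $M=2$. For every $k\ge3$, there is a $4$-bounded deployment with $N=3k$ on which the BR phase, without a warm-up, lasts $k-1$ rounds.
\item[(b)] Let $M=2$, and fix $\beta$ and the warm-up length. There are $4$-bounded deployments on which Algorithm 1 needs $\Omega(\log N)$ rounds with probability tending to one.
\item[(c)] Consider a Poisson deployment with $M\ge2$ in which load $1$ has positive probability. There is $\gamma>0$ such that, with probability tending to one, BR without a warm-up ends with $H\ge(1+\gamma)H^*$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
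(a) For $0\le i<k$, place cells of load $1$ at
\[
x_i=(0.9i,\,0),\qquad y_i=(0.9i,\,0.9(-1)^i),\qquad y'_i=(0.9i,\,1.8(-1)^i).
\]
The interference graph is the path $x_0\cdots x_{k-1}$ together with the paths $x_iy_iy'_i$. Let the channels of $x_1,\dots,x_{k-1}$ alternate, and give $x_0$ the channel of $x_1$. Let $y_0$ differ from $x_0$, and let $y_i$ agree with $x_i$ for $i\ge1$. Let every $y'_i$ differ from $y_i$. Then $x_1$ is the only dissatisfied cell. After $x_i$ moves, with $i<k-1$, the only dissatisfied cell is $x_{i+1}$. So the cells $x_1,\dots,x_{k-1}$ move in consecutive rounds.

(b) Use $\lfloor N/(3k)\rfloor$ widely separated copies of this chain, and make the remaining cells isolated. A logit update keeps the current channel with probability at least $p_0=(1+e^{3\beta})^{-1}$. Given the delays, the copies evolve independently, and each is left unchanged by the warm-up with probability at least $p_0^{6kT}$. Take $k=\lfloor\ln N/(12T\ln(1/p_0))\rfloor$, so that this probability is at least $N^{-1/2}$. With probability tending to one, some copy is unchanged, and it needs $k-1$ further rounds.

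(c) Consider the following isolated group of cells of load $1$. Two cells near $(0,0)$ and $(0.9,0)$ both use channel $1$. Near each of $(-0.9,0)$ and $(1.8,0)$ there are $M-1$ cells, which use the channels $2,\dots,M$. No cell is dissatisfied, so the group contributes $1$ to $H$ forever, although its optimum is $0$. Disjoint $6\times6$ boxes independently contain a translate of this group, at distance more than $1$ from the boundary and with no other cells, with a fixed positive probability. Hence $H-H^*=\Omega(S)$ with probability tending to one. By Lemma \ref{lem:occ}, $H^*\le MW=O(S)$ with probability tending to one.
\end{IEEEproof}

The results have the following limits.
\begin{itemize}
\item They are scaling laws. The value of $T_0$ given by the proof is doubly exponential in a polynomial of $M$, $\kappa$ and $\beta$, and is not a design recommendation.
\item Lemma \ref{lem:key} controls most times rather than all times. This is the only reason for the delays in Theorem \ref{thm:worst} and the exceptional large lengths in Theorem \ref{thm:random}. We do not know whether they are necessary.
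\item In three dimensions, $W$ has order $T^3$ and (\ref{eq:key}) gives nothing. We make no claim for such deployments.
\item Theorem \ref{thm:lower}(b) concerns Algorithm 1 with fixed parameters, and is not a lower bound for general message-passing algorithms. The speed of BR without a warm-up on Poisson deployments also remains open.
\end{itemize}

\section{Conclusion}
We analyzed autonomous best response after a constant number of logit rounds in the planar load-aware spectrum access game. With high probability, the procedure reaches an exact and nearly optimal pure NE. It takes $O(\log N)$ rounds on every deployment of bounded density when the start is staggered, and $O(\log^2N)$ rounds on Poisson deployments for almost all lengths of a simultaneous warm-up. In these settings, the conflict between speed and performance noted in \cite{Xu15} affects the constants and not the growth with $N$. The warm-up does not have to mix. It only has to remove the long improvable sets along which cascades travel, and in the plane this takes a time independent of the size of the network.

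\end{document}
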